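\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,mathtools,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Dimension-Free Model-Free Policy Gradient for Undiscounted LQR\\ with Sure Stability and Minimax-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a first-order model-free policy gradient (PG) method for the undiscounted linear quadratic regulator (LQR) whose sample complexity does not depend on the state dimension. We first build a bounded exploration scheme, a gradient estimator, and a stability test, none of which uses a model, a critic, or a repeated initial state. We then show that every gain the method applies is stabilizing. With $m$ inputs and exploration amplitude $\sigma$, it reaches expected optimality gap $\epsilon$ after $O(m^2/\epsilon+m^2/(\sigma^2\epsilon^2))$ rollouts as $\epsilon\downarrow0$. The initial state needs only a finite second moment, which may be singular. If it is nonsingular, $O(\log^2(1/\epsilon)+1/(\sigma^2\epsilon))$ rollouts suffice. Finally, we prove a matching lower bound for the dimension-free rate. Any learner that observes states and stage costs, and succeeds in every state dimension, needs $\Omega(m^2/\epsilon)$ rollouts and total input energy $\Omega(m^3/\epsilon^2)$. Our method attains both at once.
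\end{abstract}

\section{Introduction}
The linear quadratic regulator (LQR) is the standard test case for learning a controller from interaction. Its optimal policy is a linear state feedback given by a Riccati equation \citep{anderson2007}. With $n$ states and $m$ inputs, this feedback has $mn$ parameters, whereas a model or a quadratic value function has on the order of $n^2$. Model-free policy gradient (PG) methods update the feedback directly, so they are most attractive when $n$ is large. When $n$ is small and there is no process noise, a few transitions already identify the plant.

\citet{fazel2018} proved that the LQR objective is gradient dominated and that PG converges globally, with exact or sampled gradients. \citet{malik2019} obtained $\widetilde O(\epsilon^{-2})$ cost evaluations with one-point estimates. They obtained $\widetilde O(\epsilon^{-1})$ with two-point estimates, which run two gains from the same initial state, and \citet{mohammadi2021} reduced the two-point count to $O(\log(1/\epsilon))$. Without repeating initial states, \citet{moghaddam2024} reached $\widetilde O(\epsilon^{-1})$ for the discounted problem, with constant probability. For the undiscounted problem, \citet{li2026} recently proved that two-point stochastic PG remains stable and is $\epsilon$-optimal with probability $1-\delta$ after $\widetilde O(\mathrm{polylog}(1/\delta)/\epsilon)$ transitions. Actor-critic methods also reach $\widetilde O(\epsilon^{-1})$ \citep{zhou2023,ju2025}. All of these bounds grow with $n$, and all need the initial state or the process noise to excite every direction. Dimension-free guarantees are known for model-based control with process noise, given a warm-start model or an alignment condition \citep{perdomo2021}.

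Our starting point is the work of \citet{sharma2026}, who place a stochastic wrapper around the linear feedback and weight its score by sampled costs. Their main theorem gives stabilizing iterates and an expected optimality gap of $\beta+\epsilon$ after $O(\epsilon^{-3}\log(1/\epsilon))$ samples, where $\beta$ is a residual caused by exploration. It assumes that the gradient estimate is unbiased and has norm at most one almost surely. The Gaussian estimator in their algorithm is unbounded, and they leave estimator design and faster rates to future work. An unconditional bound in expectation is demanding, because any positive probability of returning a destabilizing gain makes the expected cost infinite in their setting.

We prove such a bound for a new first-order PG method that uses the same observations. The estimator assumption, the residual, the nonsingularity assumption, and the dependence on $n$ are all removed. The main difficulty is that, with fewer samples than state dimensions, the gain cannot be learned in any matrix norm. We therefore measure errors only along the states that the closed loop visits. We show that a natural gradient step contracts this error near the optimum, and we keep the iterates in that region by deforming the cost gradually. Stability is certified by an $m\times m$ matrix that can be measured directly. Our contributions are the following.
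\begin{itemize}
\item \textbf{Unconditional, dimension-free convergence.} Every applied gain is stabilizing on every run. Up to a term polylogarithmic in $1/\epsilon$, the expected gap is at most $\epsilon$ after $O(\frac{m^2}{\epsilon}(1+\frac1{\sigma^2\epsilon}))$ rollouts of logarithmic length. Under the nonsingularity assumption of \citet{sharma2026}, the count is $O(1/\epsilon)$ for each fixed $\sigma$ (Theorem~\ref{thm:main}).
\item \textbf{The optimal trade-off between samples and exploration.} The dimension-free rate cannot be improved in $m$, $\epsilon$, or $\sigma\ge m^{-1/2}$ by any learner with the same observations and comparable input energy, even one that knows the dynamics (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{itemize}

Several ingredients come from earlier work. The estimator has the form of REINFORCE \citep{williams1992}, with one perturbed input at a random time as in \citet{moghaddam2024}. Computing a natural gradient step by stochastic approximation follows \citet{agarwal2021}, the conservative update follows \citet{kakade2002}, and the self-bounding variance argument is in the spirit of \citet{srebro2010}. \citet{chen2021} use continuation for LQR, in the discount factor. The observation that exciting the inputs makes the state covariances of different gains comparable is due to \citet[Lemma~2.1]{perdomo2021}; we prove a local version with constant close to one.

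\noindent\textbf{Organization.}
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:wrapper} introduces the exploration scheme and the deformed objectives. Section~\ref{sec:algorithm} presents the algorithm. Section~\ref{sec:convergence} gives the upper and lower bounds. All proofs are in Appendix~\ref{app:proofs}.

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ for the Frobenius norm and inner product, $\rho(\cdot)$ for the spectral radius, $e_i$ for coordinate vectors, and $(a)_+=\max\{a,0\}$. The letter $\gamma$ denotes an absolute constant whose value may change between statements. With $L\ge2$ from Assumption~\ref{as:gain}, $a\lesssim b$ means $a\le L^\gamma b$, and $a=O_L(b)$ means $|a|\lesssim b$.

\section{Problem Formulation}\label{sec:problem}
The plant and the stage cost are
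\begin{equation}\label{eq:dynamics}
 x_{t+1}=Ax_t+Bu_t,\qquad x_0\sim\mathcal D,\qquad c(x,u)=x^\top Qx+u^\top Ru,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, and $Q,R\succ0$. The matrices $A,B,Q,R$ are unknown. The learner may start a rollout from a fresh independent draw of $x_0$, apply inputs, and observe the states and the costs $c_t=c(x_t,u_t)$.

Let $F_K:=A+BK$ and $\mathcal S:=\{K\in\R^{m\times n}:\rho(F_K)<1\}$. The objective is $J(K):=\E[\sum_{t\ge0}c(x_t,Kx_t)]$, where $x_{t+1}=F_Kx_t$. For $K\in\mathcal S$, define $P_K$ and $M_K$ by
\[
 P_K=Q+K^\top RK+F_K^\top P_KF_K,\qquad M_K:=R+B^\top P_KB.
\]
Then $J(K)=\tr(P_K\Sigma_0)$ with $\Sigma_0:=\E[x_0x_0^\top]$. We denote the Riccati gain by $K^*$ and the optimal value by $J^*:=J(K^*)$.

\begin{assumption}\label{as:state}
We have $\E\|x_0\|^2<\infty$ and $\E[x_0x_0^\top\one\{\|x_0\|\le1\}]\succeq\Sigma_0/2$.
\end{assumption}
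\begin{assumption}\label{as:gain}
We have $Q\succeq I$ and $R\succeq I$. The learner is given $K_0\in\mathcal S$ and $L\ge2$ such that $\|P_{K_0}\|\le L$ and $\|M_{K_0}\|\le L$.
\end{assumption}

Beyond a finite second moment and a stabilizing initial gain, these assumptions only fix the units, which the learner must know. By dominated convergence on the range of $\Sigma_0$, the matrix inequality in Assumption~\ref{as:state} holds for a large enough radius, and we divide states and inputs by that radius. For a centered Gaussian, the radius $(6\tr\Sigma_0)^{1/2}$ works, so $\epsilon$ is then a relative error up to a factor depending on $L$. Rescaling the cost gives $Q,R\succeq I$. We also let the learner supply a number $\lambda\ge0$ with $\Sigma_0\succeq\lambda I$. The choice $\lambda=0$ is always allowed, with $1/0=\infty$.

Taking traces in Assumption~\ref{as:state} gives $\tr\Sigma_0\le2$ and $\Prob(\|x_0\|\le1)\ge1/2$. Our method discards any draw with $\|x_0\|>1$ before applying an input, which at most doubles the expected number of draws. Every rollout below therefore starts with $\|x_0\|\le1$, and its initial second moment is
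\[
 \Sigma:=\E[x_0x_0^\top\mid\|x_0\|\le1]\succeq\Sigma_0/2 .
\]

\section{Bounded Exploration with LQR Policies}\label{sec:wrapper}
We begin with a wrapper whose perturbations are bounded. We then join the initial gain to the optimal gain by a path of LQR problems. Throughout, we use
\begin{equation}\label{eq:sets}
 \Lambda:=324L^5,\qquad
 \mathcal B:=\{K:\|K\|\le\sqrt L\},\qquad
 \mathcal G:=\{K\in\mathcal B\cap\mathcal S:\|P_K\|\le\Lambda\}.
\end{equation}

\subsection{Stochastic Wrapper Policy}
Fix an amplitude $\sigma>0$ and an integer $H\ge1$, and set
\[
 w:=\min\{\sigma^2,1/m\},\qquad h:=e^{-H/\Lambda}.
\]
Draw a probing time $\tau\in\{0,\ldots,H-1\}$ with probabilities $p_t\propto e^{-t/\Lambda}$. Independently, draw $z$ and $z_0$ uniformly from $\{-1,1\}^m$. The wrapper applies
\begin{equation}\label{eq:wrapper}
 u_t=Kx_t+\begin{cases}
 \sigma z,&t=\tau,\\
 \sqrt w\,z_0,&t=0<\tau,\\
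 0,&\text{otherwise}.
 \end{cases}
\end{equation}
The perturbation $z_0$ excites the directions that the input can reach, and the probe $z$ reveals the gradient. Define
\[
 W:=\Sigma+wBB^\top,\qquad S_K:=\sum_{t\ge0}F_K^tW(F_K^t)^\top,\qquad
 \langle U,V\rangle_K:=\tr(US_KV^\top).
\]
We measure errors in the seminorm $\|U\|_K:=\langle U,U\rangle_K^{1/2}$.

\subsection{LQR Objectives with Exploration}
For $s\in[0,1]$, consider the stage cost
\[
 c^s(x,u):=s\,c(x,u)+(1-s)\|u-K_0x\|^2,
\]
which the learner can compute from its observations. Let $K\in\mathcal S$. If we start at $x$, apply $Kx+v$ once, and then follow $K$, the total $c^s$-cost is a quadratic form, which we write as
\begin{equation}\label{eq:form}
 x^\top P^s_Kx+2v^\top E^s_Kx+v^\top M^s_Kv .
\end{equation}
In particular, $P_K^1=P_K$ and $M_K^1=M_K$. Let $J^s(K):=\tr(P_K^sW)$. As in \citet{sharma2026}, this is the expected cost under the perturbation $z_0$, up to a constant independent of $K$. Its gradient is $\nabla J^s(K)=2E^s_KS_K$.

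\subsection{The Path of Optimal Gains}
The minimizers of $J^s$ lead from $K_0$ to $K^*$ without ever performing worse than $K_0$.

\begin{theorem}[Optimal Path]\label{thm:path}
Suppose Assumptions~\ref{as:state} and~\ref{as:gain} hold. For each $s\in[0,1]$, there are $K_s^*\in\mathcal G$ and $M_s$ with $\|M_{K_s^*}\|\le L$ and $I\preceq M_s\preceq LI$ such that, for all $K\in\mathcal S$,
\begin{equation}\label{eq:difference}
 P^s_K-P^s_{K_s^*}=\sum_{t\ge0}(F_K^t)^\top(K-K_s^*)^\top M_s(K-K_s^*)F_K^t .
\end{equation}
Moreover, $K_0^*=K_0$, $K_1^*=K^*$, and $\|K_s^*-K_{s'}^*\|_{K_{s'}^*}^2\lesssim|s-s'|$.
\end{theorem}
The algorithm will track this path as $s$ increases.

\section{Model-Free LQR Policy Gradient}\label{sec:algorithm}
Each iteration estimates a natural gradient step, moves a short distance along it, and tests the resulting gain. We set $\alpha:=\Lambda^{-2}$, $\eta:=1/L$, and $\kappa:=\alpha\eta/2$.

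\subsection{Score and Gradient Estimator}
Run \eqref{eq:wrapper} and record the cost-to-go $C:=\sum_{t=\tau}^{\tau+H-1}c^s(x_t,u_t)$. Then run a second rollout with the same $\tau$, an independent initial state, an independent copy of $z_0$, and the probe $\iota z$, where $\iota$ is an independent uniform sign. Call its cost-to-go $C'$. With $x_\tau$ and $u_\tau$ taken from the first rollout, define
\begin{equation}\label{eq:estimator}
 \widehat g:=\frac{C-C'}{2p_\tau}\cdot\frac{(u_\tau-Kx_\tau)x_\tau^\top}{\sigma^2}=\psi z\phi^\top,
 \qquad \phi:=\frac{x_\tau}{\sqrt{p_\tau}},\qquad \psi:=\frac{C-C'}{2\sigma\sqrt{p_\tau}} .
\end{equation}
The second factor is the usual Gaussian score formula, which remains valid for sign perturbations because \eqref{eq:form} is quadratic. Subtracting $C'$ cancels the term of order $\sigma^2$ exactly.

\begin{lemma}[Gradient Estimator]\label{lem:estimator}
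Suppose Assumptions~\ref{as:state} and~\ref{as:gain} hold, and let $K\in\mathcal G$. Then $z$ is independent of $\phi$, and on every run $\|\phi\|\lesssim1$ and $|\psi|\lesssim w^{-1/2}$. The matrix $\widetilde S:=\E[\phi\phi^\top]$ satisfies $\widetilde S\preceq S_K$ and $\tr(S_K-\widetilde S)\lesssim h$. For some $\widetilde E$ with $\|\widetilde E-E_K^s\|\lesssim h$,
\[
 \E[\widehat g]=\widetilde E\widetilde S,\qquad \E[\psi^2]\lesssim\|E_K^s\|_K^2+\sigma^{-2}+h .
\]
\end{lemma}
Thus $\widehat g$ estimates $\frac12\nabla J^s(K)$ with exponentially small bias, and none of these bounds involves $n$.

\subsection{Stability Test}
To test a gain $K'$, use one rollout of length $2H$ for each vector $v\in\R^m$ of the form $e_i$ or $e_i+e_j$ with $i<j$. Follow $K'$, add $\sqrt w\,v$ to the input at time $H$, and let $f(v):=w^{-1}\sum_{t=H}^{2H-1}c_t$. Form the symmetric matrix
\begin{equation}\label{eq:test}
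 \widehat M_{ii}:=f(e_i),\qquad \widehat M_{ij}:=\tfrac12\big(f(e_i+e_j)-f(e_i)-f(e_j)\big).
\end{equation}

\begin{theorem}[Stability Certificate]\label{thm:safe}
Suppose Assumptions~\ref{as:state} and~\ref{as:gain} hold. Let $K\in\mathcal B\cap\mathcal S$ satisfy $\|M_K\|\le4L$, and let $Y\in\mathcal B$. Then both $K$ and $K':=(1-\alpha)K+\alpha Y$ belong to $\mathcal G$. On every run, the test of $K'$ gives $\|\widehat M-M_{K'}\|\lesssim\sqrt h/w^2$.
\end{theorem}
The candidate is thus known to be stabilizing before it is tested. The test decides whether a further step may be taken from it.

\subsection{Policy Gradient Algorithm}
Let $\Pi_{\mathcal B}$ be the Frobenius projection onto $\mathcal B$, which clips singular values at $\sqrt L$. Up to truncation, the inner loop of Algorithm~\ref{alg:pg} is projected stochastic gradient descent on
\[
 Y\mapsto\tfrac12\|Y-K_k\|_{K_k}^2+\tfrac\eta2\langle\nabla J^{s_k}(K_k),Y-K_k\rangle_F .
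\]
The matrices $Y_i$ are never applied to the plant. The method stores $O(mn+m^2)$ numbers.

\begin{algorithm}[ht]
\caption{Dimension-Free Policy Gradient for Undiscounted LQR}\label{alg:pg}
\KwIn{$K_0$, $L$, $\sigma$, $H$, $T$, and $(s_k,\zeta_k,N_k)_{k<T}$.}
\For{$k=0,\ldots,T-1$}{
 Set $Y_1=K_k$\;
 \For{$i=1,\ldots,N_k$}{
  Obtain $\widehat g_i$ and $\phi_i$ from \eqref{eq:estimator}, using two new rollouts with gain $K_k$ and cost $c^{s_k}$\;
  Set $g_i=(Y_i-K_k)\phi_i\phi_i^\top+\eta\widehat g_i$ and $Y_{i+1}=\Pi_{\mathcal B}(Y_i-\zeta_kg_i)$\;
 }
 Set $\overline Y=N_k^{-1}\sum_{i=1}^{N_k}Y_i$ and $K_k'=(1-\alpha)K_k+\alpha\overline Y$\;
 Compute $\widehat M$ for $K_k'$ from \eqref{eq:test}\;
 Set $K_{k+1}=K_k'$ if $\|\widehat M\|\le3L$, and $K_{k+1}=K_k$ otherwise\;
}
\KwOut{The feedback gain $K_T$.}
\end{algorithm}

\section{Convergence, Optimality, and Sample Complexity}\label{sec:convergence}
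We first describe the objective near the optimal path, then state the convergence theorem, and finally show that its dimension-free rate is optimal. Let
\[
 \Gamma:=L^{\gamma_0},\qquad r:=w/\Gamma^2,
\]
where $\gamma_0$ is a sufficiently large absolute constant. The exponents hidden in $\lesssim$ and $O_L$ never depend on $\gamma_0$. Choosing $\gamma_0$ last therefore makes each of the finitely many terms $O_L(1/\Gamma)$ in the proofs smaller than any required fixed power of $1/L$.

\subsection{Optimality}
The next result takes the place of gradient dominance. Its hypothesis involves only the seminorm, so $K$ may be far from $K_s^*$ in spectral norm.

\begin{theorem}[Local Contraction]\label{thm:local}
Suppose Assumptions~\ref{as:state} and~\ref{as:gain} hold.
\begin{enumerate}[label=(\alph*)]
\item If $K,K'\in\mathcal G$ and $\|K-K'\|_{K'}\le2r$, then $\big|\|U\|_{K'}-\|U\|_K\big|\lesssim\|U\|_K/\Gamma$ for every $U\in\R^{m\times n}$.
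\item If $K\in\mathcal G$ and $D:=K-K_s^*$ satisfies $\|D\|_{K_s^*}\le r$, then $\|M_K\|\le2L$ and
\begin{equation}\label{eq:contract}
 \|D-\eta E_K^s\|_K\le(1-\eta/2)\|D\|_K .
\end{equation}
\end{enumerate}
\end{theorem}
An exact natural gradient step therefore contracts the error, with no residual and no dependence on $\lambda_{\min}(\Sigma_0)$.

\subsection{Finite-Time Convergence and Sample Complexity}
For a target $\epsilon\in(0,1]$, let $\ell:=\log(e/\epsilon)$ and choose
\begin{equation}\label{eq:parameters}
\begin{gathered}
 T_0:=\lceil\Gamma^2/r^2\rceil,\qquad s_k:=\min\{1,k/T_0\},\qquad
 \epsilon_k:=\frac{r^2}{4}(1-\kappa/2)^{(k-T_0)_+},\\
 T:=\min\{k\ge T_0:\epsilon_k\le\epsilon/\Gamma\},\qquad H:=\lceil2\Lambda\log(\Gamma/\epsilon_T)\rceil,\\
 \zeta_k:=\frac{1}{\Gamma m\,(1+\sigma^{-2}\epsilon_k^{-1})},\qquad
 N_k:=\left\lceil\frac{\Gamma}{\zeta_k}\min\Big\{\frac m{\epsilon_k},\frac1\lambda\Big\}+\frac{\Gamma^2}{wr^2}\log\frac{T}{\epsilon_T}\right\rceil .
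\end{gathered}
\end{equation}

\begin{theorem}[Finite-Time Convergence]\label{thm:main}
Suppose Assumptions~\ref{as:state} and~\ref{as:gain} hold. For any $\sigma>0$ and $\epsilon\in(0,1]$, Algorithm~\ref{alg:pg} with parameters \eqref{eq:parameters} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item On every run, all iterates and all applied gains belong to $\mathcal G$, and hence are stabilizing. Each rollout has length at most $L^\gamma\log(e/(w\epsilon))$ and input energy $\sum_t\|u_t\|^2\le L^\gamma(1+m\sigma^2)$.
\item The output satisfies $\E[J(K_T)]-J^*\le\epsilon$, and the number of rollouts is at most
\begin{equation}\label{eq:count}
 L^\gamma\min\left\{\frac{m^2}{\epsilon}\Big(1+\frac1{\sigma^2\epsilon}\Big),\ \frac m\lambda\Big(\ell+\frac1{\sigma^2\epsilon}\Big)\right\}+(L/w)^\gamma\ell^2 .
\end{equation}
\item Let $\delta\in(0,1)$. If each $N_k$ is increased by $\lceil\Gamma^2(w\epsilon_k)^{-1}\log(T/\delta)\rceil$, then also $J(K_T)-J^*\le\epsilon$ with probability at least $1-\delta$. This adds at most $\big(L^\gamma/(w\epsilon)+(L/w)^\gamma\big)\log(T/\delta)$ rollouts, where $T\le(L/w)^\gamma\ell$.
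\end{enumerate}
\end{theorem}
Since $1/w=\max\{m,\sigma^{-2}\}$, the state dimension appears nowhere in the theorem. When $\lambda>0$ and $\sigma$ is fixed, the second entry of the minimum gives gap $\epsilon$ in $O(1/\epsilon)$ rollouts. This replaces the conditional guarantee of gap $\beta+\epsilon$ in $O(\epsilon^{-3}\log(1/\epsilon))$ samples of \citet{sharma2026}. The first entry holds uniformly over all state dimensions and all $\Sigma_0$, including singular ones. We now show that it is optimal.

\subsection{A Matching Lower Bound}
A \emph{learner} is any randomized procedure that starts rollouts, chooses inputs from the observed states and costs, and returns a gain $\widehat K$. We allow it to know $A$, $B$, $R$, and $\mathcal D$.

\begin{theorem}[Rollouts and Input Energy]\label{thm:lower}
There is an absolute constant $\gamma_1>0$ with the following property. Fix integers $m,N\ge1$ and numbers $\mathcal E>0$ and $0<\epsilon\le\gamma_1$. Consider the instances with $m$ inputs, $n\le(N^2+m/\epsilon)/\gamma_1$ states, and $\|x_0\|\le1$ that satisfy Assumption~\ref{as:gain} with $K_0=0$ and $L=4$. Suppose that on each of them a learner uses at most $N$ rollouts and total input energy at most $\mathcal E$, and achieves $\Prob(J(\widehat K)-J^*\le\epsilon)\ge0.9$. Then
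\[
 N\ge\gamma_1\frac{m^2}{\epsilon}\qquad\text{and}\qquad\mathcal E\ge\gamma_1\frac{m^3}{\epsilon^2}.
\]
\end{theorem}
By Markov's inequality, the theorem also covers learners with expected gap at most $\epsilon/10$.

\begin{corollary}[Minimax Sample Complexity]\label{cor:minimax}
Let $\sigma^2\ge1/m$, $\epsilon\le(Lm)^{-\gamma}$, and $N^*:=\frac{m^2}{\epsilon}(1+\frac1{\sigma^2\epsilon})$. Under Assumptions~\ref{as:state} and~\ref{as:gain}, Algorithm~\ref{alg:pg} reaches expected gap $\epsilon$ with at most $L^\gamma N^*$ rollouts, each of input energy at most $L^\gamma m\sigma^2$. Conversely, a learner as in Theorem~\ref{thm:lower} whose rollouts each have input energy at most $C_0m\sigma^2$, where $C_0\ge1$, needs $N\ge\gamma_1N^*/(2C_0)$. With $\sigma=\epsilon^{-1/2}$, Algorithm~\ref{alg:pg} meets both bounds of Theorem~\ref{thm:lower} simultaneously, up to a factor $L^\gamma$.
\end{corollary}
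The lower bound concerns guarantees that are uniform in the state dimension, and it uses the fact that $Q$ is seen only through stage costs. We make no optimality claim for the dependence on $L$, for the additive term in \eqref{eq:count}, or for the entry involving $\lambda$.

\section{Conclusion}
A first-order PG method can solve undiscounted LQR from observed states and costs, with sure stability and a number of rollouts independent of the state dimension. For fixed $L\ge4$ and small $\epsilon$, the dimension-free problem requires on the order of $m^2/\epsilon$ rollouts and $m^3/\epsilon^2$ input energy, and one method attains both. The polynomial factors in $L$ and the additive term are large, and we have not optimized them. Reducing them, and treating process noise, are natural next steps.

\appendix
\section{Proofs}\label{app:proofs}
\begin{enumerate}[label=(\roman*),leftmargin=0pt,itemindent=2.5em,labelsep=0.5em,itemsep=8pt]

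\item \textbf{Preliminary estimates.}
Since $P_K\succeq Q+K^\top RK\succeq I+K^\top K$, Assumption~\ref{as:gain} bounds each of $\|Q\|$, $\|R\|$, $\|B\|^2$, and $\|K_0\|^2$ by $L$. Hence $K_0\in\mathcal G$ and $\tr W\le1+wmL\le1+L$.

If $K\in\mathcal S$ and $\|P_K\|\le p$, then $F_K^\top P_KF_K\preceq P_K-I\preceq(1-1/p)P_K$. Therefore
\begin{equation}\label{eq:decay}
 \|F_K^t\|^2\le p(1-1/p)^t\le pe^{-t/p},\qquad \sum_{t\ge0}\|F_K^t\|\le2p^{3/2}.
\end{equation}
Let $K\in\mathcal G$. Because $c^s(x,u)\lesssim\|x\|^2+\|u\|^2$, this gives
\begin{equation}\label{eq:bounded}
 \tr S_K,\ \|P_K^s\|,\ \|E_K^s\|,\ \|M_K^s\|\ \lesssim1 .
\end{equation}
Keeping only the first $H$ stage costs in \eqref{eq:form} gives a quadratic form with matrices $\widetilde P,\widetilde E,\widetilde M$. The omitted cost is $y^\top P_K^sy$ with $y=F_K^{H-1}(F_Kx+Bv)$. It is nonnegative and $O_L(h(\|x\|^2+\|v\|^2))$, so
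\begin{equation}\label{eq:truncation}
 \|\widetilde P-P_K^s\|,\ \|\widetilde E-E_K^s\|,\ \|\widetilde M-M_K^s\|\ \lesssim h .
\end{equation}

We also use two consequences of linearity. First, for any gains $K$ and $K'$, telescoping gives
\begin{equation}\label{eq:duhamel}
 F_{K'}^t-F_K^t=\sum_{j=0}^{t-1}F_K^{t-1-j}B(K'-K)F_{K'}^j .
\end{equation}
Second, let $K\in\mathcal S$, and take any trajectory of \eqref{eq:dynamics} for which $v_t:=u_t-Kx_t$ is absolutely summable. This trajectory is the sum of the free response of $K$ from $x_0$ and the closed-loop responses to the single impulses $v_t$. These have total costs $x_0^\top P_Kx_0$ and $v_t^\top M_Kv_t$, respectively. The square root of the total cost is a norm on trajectories, so
\begin{equation}\label{eq:superposition}
 \Big|\Big(\sum_{t\ge0}c_t\Big)^{1/2}-(x_0^\top P_Kx_0)^{1/2}\Big|\le\|M_K\|^{1/2}\sum_{t\ge0}\|u_t-Kx_t\| .
\end{equation}

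\item \textbf{Proof of Theorem~\ref{thm:path}.}
For $s>0$, the cost $c^s$ is positive definite in $(x,u)$, and $(A,B)$ is stabilizable. Classical LQR theory \citep{anderson2007} then provides $K_s^*\in\mathcal S$ such that $V(x):=x^\top P^s_{K_s^*}x$ satisfies
\begin{equation}\label{eq:riccati}
 c^s(x,u)+V(Ax+Bu)=V(x)+(u-K_s^*x)^\top M_s(u-K_s^*x)
\end{equation}
for all $x$ and $u$, with $M_s=sR+(1-s)I+B^\top P^s_{K_s^*}B\succeq I$. For $s=0$, the same identity holds with $K_0^*=K_0$, $V=0$, and $M_0=I$. Summing \eqref{eq:riccati} along a trajectory of $K\in\mathcal S$ proves \eqref{eq:difference}.

It follows that $sP_{K_s^*}\preceq P^s_{K_s^*}\preceq P^s_{K_0}=sP_{K_0}$. Thus $P_{K_s^*}\preceq P_{K_0}$ for $s>0$, and this is trivial for $s=0$. Consequently $K_s^*\in\mathcal G$, $\|M_{K_s^*}\|\le L$, and $M_s\preceq sM_{K_0}+(1-s)I\preceq LI$.

For $K\in\mathcal G$, the map $s\mapsto J^s(K)$ is affine, with slope $O_L(1)$ by \eqref{eq:bounded}. Using \eqref{eq:difference} and $J^{s'}(K_{s'}^*)\le J^{s'}(K_s^*)$, we obtain
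\[
 \|K_s^*-K_{s'}^*\|^2_{K_{s'}^*}\le J^s(K_{s'}^*)-J^s(K_s^*)
 \le(J^s-J^{s'})(K_{s'}^*)+(J^{s'}-J^s)(K_s^*)\lesssim|s-s'| .
\]
\hfill$\square$

\item \textbf{Proof of Lemma~\ref{lem:estimator}.}
Let $\bar x_0:=x_0$ and $\bar x_t:=F_K^tx_0+\sqrt wF_K^{t-1}Bz_0$ for $t\ge1$. This sequence is independent of $(\tau,z,\iota)$, and $x_\tau=\bar x_\tau$. Since $\|\sqrt wz_0\|\le1$ and $p_t\ge e^{-t/\Lambda}/(2\Lambda)$, the bound \eqref{eq:decay} gives $\|\bar x_t\|^2\lesssim e^{-t/\Lambda}\lesssim p_t$. Hence $\|\phi\|\lesssim1$. Furthermore,
\[
 S_K=\sum_{t\ge0}\E[\bar x_t\bar x_t^\top],\qquad \widetilde S=\sum_{t<H}\E[\bar x_t\bar x_t^\top],
\]
which proves both claims about $\widetilde S$.

Let $\phi'$ be the counterpart of $\phi$ in the second rollout. Both $C$ and $C'$ contain the term $\sigma^2z^\top\widetilde Mz$, so
\[
 \psi=z^\top\widetilde E(\phi-\iota\phi')+\nu,\qquad
 \nu:=\frac{\sqrt{p_\tau}}{2\sigma}\big(\phi^\top\widetilde P\phi-\phi'^\top\widetilde P\phi'\big)=O_L(1/\sigma).
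\]
Thus $|\psi|\lesssim\sqrt m+1/\sigma\le2w^{-1/2}$. The three objects $z$, $\iota$, and $(\tau,\phi,\phi')$ are independent, with $\E z=0$, $\E[zz^\top]=I$, and $\E\iota=0$. Therefore $\E[\psi z\phi^\top]=\widetilde E\widetilde S$ and $\E[\psi^2]=2\tr(\widetilde E\widetilde S\widetilde E^\top)+\E[\nu^2]$. The last claim now follows from $\widetilde S\preceq S_K$, \eqref{eq:bounded}, and \eqref{eq:truncation}.
\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:safe}.}
Apply \eqref{eq:superposition}, with the gain $K$, to the trajectory of $K_0$ from a unit vector. By \eqref{eq:decay} and $\|K-K_0\|\le2\sqrt L$,
\[
 \|P_K\|^{1/2}\le\sqrt L+2\sqrt L\cdot2\sqrt L\cdot2L^{3/2}\le9L^{5/2}.
\]
Hence $\|P_K\|\le p:=81L^5=\Lambda/4$, and $K\in\mathcal G$.

Next, $K'\in\mathcal B$ and $\|K'-K\|\le2\sqrt L\alpha$, where $\alpha=1/(16p^2)$. Let $a_j:=\sum_{t\le j}\|F_{K'}^t\|$. By \eqref{eq:decay} and \eqref{eq:duhamel},
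\[
 a_j\le2p^{3/2}(1+2L\alpha a_j)\le2p^{3/2}+a_j/2 .
\]
Thus $\sum_t\|F_{K'}^t\|\le4p^{3/2}$, so $K'\in\mathcal S$. Applying \eqref{eq:superposition}, again with the gain $K$, to the trajectory of $K'$ gives
\[
 \|P_{K'}\|^{1/2}\le\sqrt p+2\sqrt L\cdot2\sqrt L\alpha\cdot4p^{3/2}=\sqrt p+L/\sqrt p\le2\sqrt p .
\]
Hence $K'\in\mathcal G$.

In a test rollout, $\|x_H\|\lesssim\sqrt h$ by \eqref{eq:decay}. With the truncated matrices for $K'$ and $s=1$,
\[
 f(v)=v^\top\widetilde Mv+2w^{-1/2}v^\top\widetilde Ex_H+w^{-1}x_H^\top\widetilde Px_H=v^\top M_{K'}v+O_L(\sqrt h/w).
\]
Every entry of $\widehat M-M_{K'}$ is therefore $O_L(\sqrt h/w)$. The norm bound follows from $m\le1/w$.
\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:local}.}
For (a), note that $\|U\|_K^2=\sum_t\|UF_K^tW^{1/2}\|_F^2$. Each number $\|(K-K')F_{K'}^tW^{1/2}\|_F$ is thus at most $2r$. It is also $O_L(e^{-t/(2\Lambda)})$ by \eqref{eq:decay}. Taking the geometric mean of these two bounds and summing over $t$ gives
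\begin{equation}\label{eq:loop}
 w^{-1/2}\sum_{t\ge0}\|(K-K')F_{K'}^tW^{1/2}\|_F\lesssim\sqrt{r/w}=1/\Gamma .
\end{equation}
Multiply \eqref{eq:duhamel} by $U$ on the left and by $W^{1/2}$ on the right. Young's convolution inequality yields
\[
 \big|\|U\|_{K'}-\|U\|_K\big|\le\Big(\sum_{t\ge0}\|UF_K^tB\|_F^2\Big)^{1/2}\sum_{t\ge0}\|(K-K')F_{K'}^tW^{1/2}\|_F .
\]
Since $wBB^\top\preceq W$, the first factor is at most $w^{-1/2}\|U\|_K$. Now \eqref{eq:loop} proves (a).

For (b), part (a) gives $\|D\|_K\le2r$. We may therefore apply \eqref{eq:loop} to the pair $(K_s^*,K)$. Using $wBB^\top\preceq W$ again,
\begin{equation}\label{eq:smallgain}
 \sum_{t\ge0}\|DF_K^tB\|\lesssim1/\Gamma .
\end{equation}
Consider the trajectory with $x_0=0$, a unit input $u_0$, and $u_t=Kx_t$ for $t\ge1$. Its cost is $u_0^\top M_Ku_0$. Applying \eqref{eq:superposition} with the gain $K_s^*$ gives
\[
 \|M_K\|^{1/2}\le\sqrt L\Big(1+\sum_{t\ge0}\|DF_K^tB\|\Big)\le\sqrt{2L}.
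\]
Next, set $u=Kx+v$ in \eqref{eq:riccati} and compare the terms bilinear in $(v,x)$ with \eqref{eq:form}. Together with \eqref{eq:difference}, this gives
\[
 E_K^s-M_sD=B^\top(P_K^s-P^s_{K_s^*})F_K=\sum_{t\ge0}(DF_K^tB)^\top M_sDF_K^{t+1}.
\]
Since $\|DF_K^{t+1}\|_K\le\|D\|_K$, the bound \eqref{eq:smallgain} implies $\|E_K^s-M_sD\|_K\le\frac12\|D\|_K$. Also $0\preceq I-\eta M_s\preceq(1-\eta)I$. The triangle inequality now proves \eqref{eq:contract}.
\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:main}.}
The choice of $H$ gives $\sqrt h\le\epsilon_T/\Gamma\le w^2/\Gamma$. In particular, $h\le\epsilon_k/\Gamma$ for all $k\le T$. Also,
\begin{equation}\label{eq:T}
 T-T_0\le1+(2/\kappa)\log(\Gamma/\epsilon),\qquad \epsilon_T\ge\min\{r^2/4,\epsilon/(2\Gamma)\}.
\end{equation}

\emph{Step 1: stability.}
We show by induction that $K_k\in\mathcal B\cap\mathcal S$ and $\|M_{K_k}\|\le4L$. This holds for $k=0$. If it holds for $k$, then $\overline Y\in\mathcal B$, and Theorem~\ref{thm:safe} gives $K_k,K_k'\in\mathcal G$ and $\|\widehat M-M_{K_k'}\|\le L$. An accepted candidate thus has $\|M_{K_k'}\|\le4L$, which completes the induction. The same error bound shows that
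\begin{equation}\label{eq:accept}
 \|M_{K_k'}\|\le2L\quad\Longrightarrow\quad K_{k+1}=K_k' .
\end{equation}
Rollouts have length at most $2H$, which is bounded using \eqref{eq:T}. The energy bound follows from \eqref{eq:superposition}, \eqref{eq:bounded}, and $R\succeq I$. This proves (a).

\emph{Step 2: one iteration.}
Let $\mathcal F_k$ be the history before iteration $k$, and let $d_k:=\|K_k-K_{s_k}^*\|_{K_{s_k}^*}$ and $\mu:=w/\Gamma$. We claim that on the event $\{d_k\le r\}$ there is an $\mathcal F_{k+1}$-measurable variable $\xi_k$ with
\begin{equation}\label{eq:onestep}
 \|K_k'-K_{s_k}^*\|_{K_{s_k}^*}^2\le(1-\kappa)d_k^2+\kappa\epsilon_k+\xi_k,\qquad
 \E[e^{\mu N_k\xi_k}\mid\mathcal F_k]\le1 .
\end{equation}
Drop the index $k$ from $K_k,s_k,\zeta_k,N_k$, and write $E:=E_K^s$ and $D:=K-K_s^*$. Define
\[
 U_i:=Y_i-K_s^*,\qquad X_i:=\zeta\|g_i\|_F^2-2\langle g_i,U_i\rangle_F,\qquad
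 \Delta_i:=\|U_i\|_K^2+\|D\|_K^2+\epsilon_k .
\]
The set $\mathcal B$ is convex and contains $K_s^*$, so $\|U_{i+1}\|_F^2\le\|U_i\|_F^2+\zeta X_i$. Also $U_1=D$. We have $\|D\|_F^2\le4Lm$, and $\lambda\|D\|_F^2\le2\|D\|_K^2$ because $S_K\succeq\Sigma_0/2$. Since $\zeta N\ge\Gamma\min\{m/\epsilon_k,1/\lambda\}$, summing over $i$ gives
\begin{equation}\label{eq:regret}
 -\frac1N\sum_{i=1}^NX_i\le\frac{\|D\|_F^2}{\zeta N}\lesssim\frac{\epsilon_k+\|D\|_K^2}{\Gamma}.
\end{equation}

Let $\E_i$ denote expectation given everything before the $i$th pair of rollouts. We bound the moments of $X_i$ using Lemma~\ref{lem:estimator}, and write $\phi,\psi,z$ for the variables of that pair. First,
\[
 \|g_i\|_F^2\lesssim\|(U_i-D)\phi\|^2+m\psi^2 .
\]
By \eqref{eq:contract}, $\|E\|_K\le2L\|D\|_K$. Since $\zeta m\le1/\Gamma$ and $\zeta m/\sigma^2\le\epsilon_k/\Gamma$, it follows that
\begin{equation}\label{eq:gsquare}
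 \zeta\|g_i\|_F^2\lesssim1/w,\qquad \E_i[\zeta\|g_i\|_F^2]\lesssim\Delta_i/\Gamma .
\end{equation}
Second, $\E_i[g_i]=(U_i-D+\eta\widetilde E)\widetilde S$. The matrices $U_i$, $D$, and $E$ have spectral norm $O_L(1)$. Replacing $\widetilde E$ by $E$ and $\widetilde S$ by $S_K$ thus changes $\langle\E_i[g_i],U_i\rangle_F$ by $O_L(h)$, and
\begin{align*}
 -2\langle\E_i[g_i],U_i\rangle_F&=-2\|U_i\|_K^2+2\langle D-\eta E,U_i\rangle_K+O_L(h)\\
 &\le-\|U_i\|_K^2+\|D-\eta E\|_K^2+O_L(h).
\end{align*}
Third,
\[
 |\langle g_i,U_i\rangle_F|\lesssim\|U_i\phi\|+w^{-1/2}|z^\top U_i\phi|\lesssim1/w,\qquad
 \E_i[(z^\top U_i\phi)^2]=\E_i\|U_i\phi\|^2\le\|U_i\|_K^2 .
\]
With \eqref{eq:gsquare}, these give $|X_i|\lesssim1/w$ and $\E_i[X_i^2]\lesssim\Delta_i/w$. Combining the three estimates with \eqref{eq:contract}, we obtain
\begin{equation}\label{eq:drift}
 \E_i[X_i]+\mu\E_i[X_i^2]\le-\|U_i\|_K^2+(1-\eta/2)^2\|D\|_K^2+O_L(\Delta_i/\Gamma).
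\end{equation}

We now use the exponential supermartingale argument of \citet{freedman1975}. Let
\[
 \xi:=\frac1N\sum_{i=1}^N\big(X_i-\E_i[X_i]-\mu\E_i[X_i^2]\big).
\]
We have $\mu|X_i-\E_i[X_i]|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\E_i[e^{\mu(X_i-\E_i[X_i])}]\le e^{\mu^2\E_i[X_i^2]}$, and iterating gives $\E[e^{\mu N\xi}\mid\mathcal F_k]\le1$.

By \eqref{eq:regret} and \eqref{eq:drift}, there is a deterministic $\theta$ with $0<\theta\lesssim1/\Gamma$ such that
\[
 \frac{1-\theta}{N}\sum_{i=1}^N\|U_i\|_K^2\le\big((1-\eta/2)^2+\theta\big)\|D\|_K^2+\theta\epsilon_k+\xi .
\]
By Theorem~\ref{thm:local}(a), we may choose $\theta$ so that, in addition, each of $\|\cdot\|_K^2$ and $\|\cdot\|_{K_s^*}^2$ is at most $1+\theta$ times the other. Convexity then gives, for large enough $\gamma_0$,
\[
 \|\overline Y-K_s^*\|_{K_s^*}^2\le(1-\eta/2)d_k^2+\frac\eta2\epsilon_k+\frac{1+\theta}{1-\theta}\,\xi .
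\]
A second use of convexity, for $K_k'=(1-\alpha)K+\alpha\overline Y$, proves the first part of \eqref{eq:onestep} with $\xi_k:=\alpha\frac{1+\theta}{1-\theta}\xi$. The second part follows from Jensen's inequality, since $0<\alpha\frac{1+\theta}{1-\theta}\le1$.

Set $\xi_k:=0$ when $d_k>r$. Jensen's and Markov's inequalities now give, for all $y>0$,
\begin{equation}\label{eq:tail}
 \E[\xi_k\mid\mathcal F_k]\le0,\qquad \Prob(\xi_k>y)\le e^{-wN_ky/\Gamma}.
\end{equation}

\emph{Step 3: tracking the path.}
Let $\mathcal A_k\in\mathcal F_k$ be the event that $\xi_j\le\kappa r^2/4$ for all $j<k$. By \eqref{eq:tail}, the second term of $N_k$, and $\Gamma\kappa\ge4$, we have $\Prob(\mathcal A_T^c)\le\epsilon_T$.

We show by induction that $d_k\le r$ on $\mathcal A_k$, starting from $d_0=0$. On $\mathcal A_{k+1}$, the bound \eqref{eq:onestep} and $\epsilon_k\le r^2/4$ give
\[
 \|K_k'-K_{s_k}^*\|_{K_{s_k}^*}\le(1-\kappa/2)^{1/2}r\le(1-\kappa/4)r .
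\]
Theorem~\ref{thm:local}(b) and \eqref{eq:accept} then show that $K_{k+1}=K_k'$. By Theorem~\ref{thm:path},
\[
 \|K_{s_k}^*-K_{s_{k+1}}^*\|_{K_{s_{k+1}}^*}\lesssim T_0^{-1/2}\le r/\Gamma .
\]
Theorem~\ref{thm:local}(a) therefore applies to these two optimal gains, and
\[
 d_{k+1}\le\big(1+O_L(1/\Gamma)\big)(1-\kappa/4)r+O_L(r/\Gamma)\le r .
\]

\emph{Step 4: the expected gap.}
For $k\ge T_0$, we have $K_{s_k}^*=K^*$. Step 3 and $\mathcal A_{k+1}\subseteq\mathcal A_k$ give
\[
 \one_{\mathcal A_{k+1}}d_{k+1}^2\le\one_{\mathcal A_k}\|K_k'-K^*\|_{K^*}^2 .
\]
Thus $b_k:=\E[\one_{\mathcal A_k}d_k^2]$ satisfies $b_{k+1}\le(1-\kappa)b_k+\kappa\epsilon_k$, by \eqref{eq:onestep} and \eqref{eq:tail}. Since $b_{T_0}\le r^2=4\epsilon_{T_0}$ and $\epsilon_{k+1}=(1-\kappa/2)\epsilon_k$, induction gives $b_T\le4\epsilon_T$.

On $\mathcal A_T$, we use $\Sigma_0\preceq2W$, \eqref{eq:difference}, and Theorem~\ref{thm:local}(a) to obtain
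\begin{equation}\label{eq:gap}
 J(K_T)-J^*\le2\tr\big((P_{K_T}-P_{K^*})W\big)\le2L\|K_T-K^*\|_{K_T}^2\lesssim d_T^2 .
\end{equation}
On the complement, Step 1 gives $J(K_T)\le\Lambda\tr\Sigma_0\le2\Lambda$. Therefore $\E[J(K_T)]-J^*\lesssim\epsilon_T\le\epsilon/\Gamma$, so the expected gap is at most $\epsilon$.

\emph{Step 5: high probability.}
Steps 1--4 use only lower bounds on $N_k$, so they remain valid with the larger values in (c). With those values, \eqref{eq:tail} shows that $\xi_k\le\kappa\epsilon_k$ for all $k<T$ with probability at least $1-\delta$. This event is contained in $\mathcal A_T$. On it, $d_{k+1}^2\le(1-\kappa)d_k^2+2\kappa\epsilon_k$ for $k\ge T_0$. Induction gives $d_T^2\le4\epsilon_T$, and \eqref{eq:gap} gives $J(K_T)-J^*\le\epsilon$.

\emph{Step 6: counting rollouts.}
The constant $\gamma_0$ is now fixed. The algorithm uses $\sum_{k<T}(2N_k+m(m+1)/2)$ rollouts, and $T\le(L/w)^\gamma\ell$ by \eqref{eq:T}. Recall that $m\le1/w$ and $\sigma^{-2}\le1/w$. The iterations $k<T_0$, the tests, the rounding, and the second terms of all the $N_k$ thus contribute at most $(L/w)^\gamma\ell^2$ together. The remainder is
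\[
 2\Gamma^2m\sum_{k=T_0}^{T-1}\Big(1+\frac1{\sigma^2\epsilon_k}\Big)\min\Big\{\frac m{\epsilon_k},\frac1\lambda\Big\}.
\]
In this range $\epsilon_k>\epsilon/\Gamma$, so geometric summation gives $\sum_k\epsilon_k^{-j}\le(2/\kappa)(\Gamma/\epsilon)^j$ for $j=1,2$. Bounding the minimum by either of its entries and using \eqref{eq:T} proves \eqref{eq:count}. The same summation gives the additional count in (c).
\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:lower}.}
\emph{The instances.}
An $m\times d$ matrix of independent standard Gaussians, or of independent uniform signs, has norm at most an absolute constant times $\sqrt m+\sqrt d+t$ with probability at least $1-2e^{-t^2}$ \citep[Theorem~4.4.5]{vershynin2018}. Hence there is an absolute $\vartheta_0\in(0,1]$ such that, for $d\ge m$, either matrix multiplied by $\vartheta_0/\sqrt d$ has norm at most one with probability at least $0.99$. Set
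\[
 d:=\lfloor\vartheta_0^2m/(600\epsilon)\rfloor,\qquad \vartheta:=\vartheta_0/\sqrt d,\qquad q:=50N^2 .
\]
For small enough $\gamma_1$, we have $d\ge m$, and $n:=2(d+q)+m$ obeys the stated bound.

Write the state as $x=(a,b,y)\in\R^{d+q}\times\R^{d+q}\times\R^m$. Split $a=(a',a'')$ and $b=(b',b'')$ along $\R^d\times\R^q$. For $\Theta\in\R^{m\times d}$ and $\nu\in[-1,1]^q$, define
\begin{gather*}
 a_{t+1}=0,\qquad b_{t+1}=a_t,\qquad y_{t+1}=u_t,\\
 c(x,u)=\|u\|^2+\|a\|^2+2\|b\|^2+2\|y\|^2+2y^\top\Theta b'+\sum_{j=1}^q\nu_j(b_j'')^2 .
\end{gather*}
The initial state has $a_0=(e_{\mathsf i},e_{\mathsf j})/\sqrt2$, $b_0=0$, and $y_0=0$, where $\mathsf i\in\{1,\ldots,d\}$ and $\mathsf j\in\{1,\ldots,q\}$ are independent and uniform. If $\|\Theta\|\le1$, then $I\preceq Q\preceq3I$. The zero gain then has $P_{K_0}=Q+A^\top QA\preceq4I$ and $M_{K_0}=3I$, so the instance is admissible.

The unknowns $\Theta$ and $\nu$ affect only the cost at time one. Each rollout therefore reveals them through at most one number,
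\begin{equation}\label{eq:observation}
 o=2\sqrt2\,u_0^\top\Theta e_{\mathsf i}+\nu_{\mathsf j}.
\end{equation}
The total cost of an infinite trajectory is at least $3+\nu_{\mathsf j}/2+3\|u_0\|^2+\sqrt2u_0^\top\Theta e_{\mathsf i}$. The stabilizing feedback $u=-\Theta a'/3$ attains the minimum of this expression over $u_0$. Given $\widehat K$, let $\widehat\Theta$ have columns $-3\sqrt2\,\widehat K\,\E[x_0\mid\mathsf i=i]$. Completing the square and applying Jensen's inequality gives
\[
 J(\widehat K)-J^*\ge3\,\E_{x_0}\Big\|\widehat Kx_0+\frac{\Theta e_{\mathsf i}}{3\sqrt2}\Big\|^2\ge\frac{\|\widehat\Theta-\Theta\|_F^2}{6d}.
\]
By the choice of $d$, a gap of at most $\epsilon$ implies the event
\[
 \mathcal R:=\{\|\widehat\Theta-\Theta\|_F^2\le\vartheta^2md/100\}.
\]
We draw the entries of $\Theta/\vartheta$ as independent Gaussians or independent signs. We halt the learner if it tries to exceed either budget, and take its output to be zero if it is halted or never returns. This changes nothing on admissible instances. Hence $\Prob(\mathcal R)\ge0.89$ under both priors, for any independent choice of $\nu$.

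\emph{Number of rollouts.}
Use the Gaussian prior and $\nu=0$, and suppose that $N\le md/2$. Each observation \eqref{eq:observation} is a linear functional of $\Theta$, selected using earlier observations and independent randomness. By induction on the observations, the posterior of $\Theta$ is Gaussian with covariance $\vartheta^2\Pi$, where $\Pi$ is an orthogonal projection of rank $k\ge md/2$. A standard Gaussian $Z$ satisfies $\E[e^{-25(Z-t)^2}]\le51^{-1/2}$ for every $t\in\R$. Markov's inequality thus bounds the posterior probability of $\mathcal R$ by
\[
 e^{md/4}\,51^{-k/2}\le(e/51)^{k/2}<1/4 .
\]
This contradicts $\Prob(\mathcal R)\ge0.89$. Hence $N>md/2$.

\emph{Input energy.}
We use an adaptive form of Assouad's argument \citep[Chapter~2]{tsybakov2009}. Take the sign prior, and let the $\nu_j$ be independent with density $\varphi(t)=\cos^2(\pi t/2)\one\{|t|\le1\}$. The probability that two rollouts share the index $\mathsf j$ is at most $N^2/(2q)=0.01$. We may therefore pass, by coupling, to the experiment in which every observation has a fresh noise term with density $\varphi$. In that experiment, $\Prob(\mathcal R)\ge0.88$.

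The function $\sqrt\varphi$ is absolutely continuous on $\R$, and its squared derivative integrates to $\pi^2/4$. For any shift $v$, it follows that
\[
 1-\int\sqrt{\varphi(t)\varphi(t-v)}\,dt=\frac12\int\big(\sqrt{\varphi(t)}-\sqrt{\varphi(t-v)}\big)^2dt\le\frac{\pi^2v^2}{8}.
\]
Fix an entry $(l,i)$ of $\Theta$. Reversing its sign shifts an observation by $4\sqrt2\vartheta|u_{0,l}|\one\{\mathsf i=i\}$. The Hellinger affinity between the two laws of that observation is thus at least $1-\chi$, where $\chi:=40\vartheta^2u_{0,l}^2\one\{\mathsf i=i\}$. Let $Z_{li}$ be the sum of $\chi$ over all rollouts. The energy budget gives $\sum_{l,i}Z_{li}\le40\vartheta^2\mathcal E$.

Consider the learner stopped just before an observation that would raise this running sum above $1/200$. Condition on the other entries of $\Theta$, on the indices of all rollouts, and on the learner's internal randomness. At any history with remaining allowance $\omega$, the two laws of the future observations have affinity at least $1-\omega$. This follows by backward induction over the at most $N$ observations, because $(1-\chi)(1-\omega+\chi)\ge1-\omega$ for $0\le\chi\le\omega$. The two laws of the stopped transcript are therefore within total variation distance $(1-(199/200)^2)^{1/2}\le0.1$. Any guess of the sign of $\Theta_{li}$ from that transcript is wrong with probability at least $0.45$.

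The stopped and original learners coincide unless $Z_{li}>1/200$, an event of probability at most $200\E[Z_{li}]$. Assign the sign $+1$ to zero entries. The expected fraction of entries of $\widehat\Theta$ with the wrong sign is then at least
\[
 0.45-\frac{8000\,\vartheta^2\mathcal E}{md}.
\]
Each wrong sign contributes at least $\vartheta^2$ to $\|\widehat\Theta-\Theta\|_F^2$. The fraction is thus at most $0.01$ on $\mathcal R$, and its expectation is at most $0.13$. Hence $\mathcal E\ge4\cdot10^{-5}md^2/\vartheta_0^2$. Since $d\ge\vartheta_0^2m/(1200\epsilon)$, both claimed bounds hold for small enough $\gamma_1$.
\hfill$\square$

\item \textbf{Proof of Corollary~\ref{cor:minimax}.}
Here $w=1/m$ and $1+m\sigma^2\le2m\sigma^2$. Also $\ell^2$ is at most an absolute constant times $\epsilon^{-1/2}$. For a large enough exponent in the condition on $\epsilon$, the additive term in \eqref{eq:count} is therefore at most $1/\epsilon$, and $\epsilon\le\gamma_1$. The upper bounds follow from Theorem~\ref{thm:main}.

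For the converse, apply Theorem~\ref{thm:lower} with $\mathcal E=NC_0m\sigma^2$. This gives $N\ge\gamma_1m^2/\epsilon$ and $N\ge\gamma_1m^2/(C_0\sigma^2\epsilon^2)$, and averaging the two yields the claim. Finally, if $\sigma=\epsilon^{-1/2}$, then $N^*=2m^2/\epsilon$ and $N^*m\sigma^2=2m^3/\epsilon^2$.
\hfill$\square$
\end{enumerate}

\end{document}
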